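\documentclass{article}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\cC{\mathcal C}
\def\cD{\mathcal D}
\def\cH{\mathcal H}
\def\cV{\mathcal V}

\newcommand{\qed}{\hfill$\square$\bigskip}
\newcommand{\proof}{\noindent {\bf Proof}.~~}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Quasi-Polynomial Inequality for the Negative Cycles Polyhedron of a Digraph without Zero Cycles and Sparse Cuts in Circulation Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be a digraph with arc weights $w$ that has cycles of both signs. The vertices of the negative cycles polyhedron $P(G,w)$ correspond to the negative cycles, those of $P(G,-w)$ correspond to the positive cycles, and the two polyhedra have the same extreme directions. Boros, Elbassioni, Gurvich and Tiwary observed that one of the two can have exponentially more vertices than extreme directions. We ask whether both can.

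If no cycle has weight zero and there are $t$ extreme directions, we show that one of the two polyhedra has at most $t^{(1/2+o(1))\log_2 t}$ vertices, and we construct instances in which both have $t^{\Omega(\log t)}$. The upper bound holds for the smaller side of every $t$-edge cut in the graph of the polytope of normalized circulations. The construction gives such polytopes, of dimension $d$, whose $2^{\Omega(d)}$ vertices are bisected by $2^{O(\sqrt d)}$ edges. The bound becomes linear if in addition $P(G,w)$ is a $0/1$-polyhedron, and exponential if zero cycles are allowed.

{\bf Keywords:}
Negative cycles, circulation, vertex, extreme direction, $2$-cycle, edge expansion, directed graph.
\end{abstract}

\section{Introduction}
A non-empty polyhedron $P\subseteq\RR^n$ without lines is generated by two finite sets: the set $\cV(P)$ of its \emph{vertices} and the set $\cD(P)$ of its \emph{extreme directions}, the latter taken up to positive scaling (see e.g.\ \cite{S86}). The relative size of these sets matters in generation problems. An algorithm that must output $\cV(P)\cup\cD(P)$ can afford much more time than one that must output only the smaller of the two.

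\medskip

The \emph{negative cycles polyhedron} $P(G,w)$ of a weighted digraph illustrates this well. Generating the negative cycles of a digraph is NP-hard \cite{KBBEG08}. Boros, Elbassioni, Gurvich and Tiwary \cite{BEGT08} showed that the vertices of $P(G,w)$ correspond to the negative cycles, and deduced that vertex generation is hard for $0/1$-polyhedra. They also showed that the extreme directions correspond to the zero cycles and to certain pairs of a negative and a positive cycle, called \emph{$2$-cycles}.

Their paper ends by comparing these numbers. For the graphs of their reduction they argue that the directions are at least as numerous as the cycles of either sign, so that the directions can be found by listing all cycles. They then give a graph with more than $2^k$ positive cycles and only $2k$ two-cycles. That graph, however, has just one negative cycle. This suggests the following question, which does not seem to have been considered.

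\begin{description}
\item[Question:] Can the negative cycles and the positive cycles \emph{both} be much more numerous than the extreme directions?
\end{description}

Zero cycles give an easy affirmative answer (Proposition~\ref{p2}), so the substance of the question is in the generic case, where no cycle has weight zero. Denote by $f(t)$ the largest $N$ such that some weighted digraph has no zero cycle, at most $t$ two-cycles, and at least $N$ cycles of each sign.

\medskip

This is an isoperimetric problem. The cycles of $G$ are the vertices of the polytope $Q(G)$ of normalized circulations, and the $2$-cycles are the edges of $Q(G)$ that cross the hyperplane of zero weight. In an arbitrary polytope both sides of a cut can be exponential in its size: in the connected sum of two $d$-cubes at a vertex, $d$ edges separate two sets of $2^d-1$ vertices.

At the other extreme are the polytopes of \emph{edge expansion} at least $1$, in which every cut has at least as many edges as its smaller side has vertices. Mihail and Vazirani conjectured this property for all $0/1$-polytopes, and it is a theorem for perfect matching polytopes \cite{M92}, \cite[Corollary 14]{K04}. Every $Q(G)$ is a vertex figure of a bipartite perfect matching polytope, so one might expect $f(t)\le t$. Cardinal and Pournin \cite{CP24} showed that the property fails for half-integral polytopes; their examples have $N$ vertices and are bisected by $N^{2/3+o(1)}$ edges. None of these results applies to $Q(G)$, and we know of no earlier subexponential upper bound, or superlinear lower bound, on $f$.

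\medskip

Here we show that $f$ is neither polynomial nor exponential:
$$f(t)=t^{\Theta(\log t)}.$$
The upper bound (Theorem~\ref{t1}) does not use the weights and holds for every partition of the cycles into two classes. The lower bound (Theorem~\ref{t2}) gives polytopes $Q(G)$ whose $N$ vertices are bisected by $2^{O(\sqrt{\log N})}$ edges.

The upper bound uses a random ordering, as in Katona's proof \cite{K74} of the set-pair inequality of Bollob\'as \cite{B65}. Our events cover the probability space instead of being disjoint. This yields a set of logarithmic size, much as in the dualization algorithm of Fredman and Khachiyan \cite{FK96}. The construction was suggested by two facts from topology and dynamics, although neither is used in the proof: the Klein bottle has only finitely many isotopy classes of simple closed curves \cite{L63}, and interval exchanges with flips typically have periodic orbits \cite{N89}.

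\section{The negative cycles polyhedron and the polytope of normalized circulations}\label{s2}
Let $G=(V,E)$ be a digraph, possibly with parallel arcs. Paths and cycles are directed and simple, and we identify them with their arc sets. For $H\subseteq E$, let $V(H)$ be the set of nodes incident with $H$ and let $\chi(H)$ be the characteristic vector of $H$. A \emph{circulation} is a vector in $\RR^E$, of arbitrary signs, that conserves flow at every node. Logarithms are binary. For $w:E\to\RR$, put
\begin{align*}
P(G,w)&=\Bigl\{y\ge0:~y\mbox{ is a circulation and }\sum_{e\in E}w_ey_e=-1\Bigr\},\\
Q(G)&=\Bigl\{y\ge0:~y\mbox{ is a circulation and }\sum_{e\in E}y_e=1\Bigr\}.
\end{align*}

As in \cite{BEGT08}, we write $\cC^-(G,w)$, $\cC^0(G,w)$ and $\cC^+(G,w)$ for the sets of cycles of negative, zero and positive weight. Call two distinct cycles \emph{adjacent} if their union contains no third cycle. A \emph{$2$-cycle} is an adjacent pair $(Z,Z')$ with $Z$ negative and $Z'$ positive.

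By \cite[Theorem 1]{BEGT08}, the vertices of $P(G,w)$ are the points $-\chi(C)/w(C)$ with $C\in\cC^-(G,w)$. By the same theorem, if $P(G,w)$ is non-empty, then its extreme directions are in bijection with the zero cycles and the $2$-cycles taken together.

\medskip

We need some standard facts about $Q(G)$; see also \cite{BP20}. By flow decomposition, its vertices are the points $\chi(C)/|C|$, where $C$ is a cycle. Its faces are the sets
$$Q(H)=\{y\in Q(G):~y_e=0\mbox{ for all }e\notin H\},\qquad H\subseteq E.$$
In particular, two cycles are adjacent exactly when they span an edge of $Q(G)$. Let $g(H)$ be the cyclomatic number of $H$, which is the dimension of the space of circulations supported on $H$. If every arc of $H$ lies on a cycle of $H$, then some such circulation is positive on all of $H$, and therefore
\begin{equation}\label{dim}
\dim Q(H)=g(H)-1.
\end{equation}

\begin{lemma}\label{l1}
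For two distinct cycles $Z$ and $Z'$, the following are equivalent:
\begin{itemize}
\item[(i)] $Z$ and $Z'$ are adjacent;
\item[(ii)] at most one node has out-degree $2$ in $Z\cup Z'$;
\item[(iii)] $Z$ and $Z'$ are node-disjoint, or their common nodes and arcs form one path, possibly a single node.
\end{itemize}
If these conditions hold, then $g(Z\cup Z')=2$.
\end{lemma}
\proof
The common nodes and arcs form some number $\delta$ of node-disjoint maximal paths. The last nodes of these paths are the nodes of out-degree $2$ in $Z\cup Z'$. Thus (ii) and (iii) both say that $\delta\le1$.

If $\delta\ge1$, then $Z'\setminus Z$ splits into $\delta$ \emph{ears}, that is, paths with both ends on $Z$ and no inner node on $Z$. (If the cycles share just one node, the only ear is $Z'$ itself.) We \emph{close} an ear by adding the path of $Z$ from its last node to its first, which produces a cycle. If $\delta\ge2$, this cycle differs from $Z$ and from $Z'$, so (i) fails. If $\delta\le1$, then $g(Z\cup Z')=2$, so $Q(Z\cup Z')$ is a segment by \eqref{dim} and (i) holds.
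\qed

\section{Bounding the number of cycles of the minority sign}\label{s3}
For an integer $t\ge1$, let $k(t)$ be the largest integer $k$ with $\binom{2k}{k}\le t$. Since $\binom{2k}{k}\ge 4^k/(2k+1)$, we have $k(t)\le(\frac12+o(1))\log t$.

\begin{theorem}\label{t1}
Let every cycle of a digraph $G$ be colored red or blue, with both colors used, and let $t$ be the number of adjacent pairs consisting of a red and a blue cycle. Then one of the two colors is given to at most
$$4\,t^{k(t)+1}\le t^{(1/2+o(1))\log t}$$
cycles. In particular, if $(G,w)$ has cycles of both signs and no zero cycle, and $t=|\cD(P(G,w))|$, then
$$\min\bigl\{|\cV(P(G,w))|,\ |\cV(P(G,-w))|\bigr\}\le 4\,t^{k(t)+1}.$$
\end{theorem}
\proof
The graph of $Q(G)$ is connected, so $t\ge1$. Write $k=k(t)$. Let $\cH$ be the family of all sets $Z\cup Z'$, where $Z$ is red, $Z'$ is blue, and the two are adjacent. Such a union determines its pair, so $|\cH|=t$.

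For a cycle $C$ and $H\in\cH$, let $e(C,H)$ be the number of arcs of $C\setminus H$ with tail in $V(H)$. This is the number of times $C$ leaves $H$. Call $C$ \emph{near} if $e(C,H)\le k$ for some $H\in\cH$. We show that one color class consists of near cycles only, and then count the near cycles.

\begin{claim}\label{cl1}
If $C$ is red and $C'$ is blue, then at least one of them is near.
\end{claim}
\proof
If $C$ and $C'$ are node-disjoint, take $H=C\cup C'$. Assume that they meet, and let $T$ be the set of nodes of out-degree $2$ in $C\cup C'$. At each node of $T$ one outgoing arc belongs to $C$ and the other to $C'$. For $S\subseteq T$, let $F_S\subseteq C\cup C'$ consist of
\begin{itemize}
\item the outgoing arc of $C'$ at each node of $S$,
\item the outgoing arc of $C$ at each node of $T\setminus S$, and
\item the unique outgoing arc at each remaining node of $C\cup C'$.
\end{itemize}
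All out-degrees in $F_S$ equal $1$. Hence $F_S$ contains a cycle, and its cycles are node-disjoint.

The only cycle of $F_\emptyset$ is $C$. Indeed, any other would avoid $V(C)$, so it would consist of arcs of $C'$ and be equal to $C'$, whereas $C'$ meets $C$. Similarly, the only cycle of $F_T$ is $C'$.

Take any ordering $v_1,\dots,v_m$ of $T$ and put $S_i=\{v_1,\dots,v_i\}$. Let $i\ge1$ be the first index for which $F_{S_i}$ contains a blue cycle $Z'$. Let $Z$ be any cycle of $F_{S_{i-1}}$; it is red. No node other than $v_i$ can have out-degree $2$ in $Z\cup Z'$. By Lemma~\ref{l1}, $Z\cup Z'\in\cH$.

For every $H\in\cH$ with $H\subseteq C\cup C'$, define
\begin{align*}
A_H&=\{v\in T\cap V(H):\mbox{ the arc of $C$ leaving $v$ is not in $H$}\},\\
B_H&=\{v\in T\cap V(H):\mbox{ the arc of $C'$ leaving $v$ is not in $H$}\}.
\end{align*}
These sets do not depend on the ordering. Every node of $H$ has an outgoing arc in $H$, and so
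$$A_H\cap B_H=\emptyset,\qquad |A_H|=e(C,H),\qquad |B_H|=e(C',H).$$

For the set $H=Z\cup Z'$ found above, we have $A_H\subseteq\{v_1,\dots,v_i\}$ and $B_H\subseteq\{v_i,\dots,v_m\}$. Thus for every ordering of $T$ there is an $H$ such that all of $A_H$ precedes all of $B_H$. For a fixed $H$ and a uniformly random ordering, this event has probability $\binom{|A_H|+|B_H|}{|A_H|}^{-1}$. Consequently,
$$\sum_{H\in\cH,\ H\subseteq C\cup C'}\binom{e(C,H)+e(C',H)}{e(C,H)}^{-1}\ \ge\ 1 .$$
The sum has at most $t$ terms, so one of its binomial coefficients is at most $t$. For the corresponding $H$, the number $\mu=\min\{e(C,H),e(C',H)\}$ satisfies $\binom{2\mu}{\mu}\le t$, that is, $\mu\le k$.
\qed

For $H\in\cH$, let $G/H$ be obtained by shrinking each of the one or two components of $H$ to a node. Its arc set is $E\setminus H$, and its loops count as cycles. The restriction to $E\setminus H$ of a circulation of $G$ is a circulation of $G/H$.

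\begin{claim}\label{cl2}
For every $H\in\cH$, the digraph $G/H$ has at most $t-1$ cycles.
\end{claim}
\proof
Let $K\subseteq E\setminus H$ be a cycle of $G/H$. The components of $H$ are strongly connected, so $K$ extends to a cycle of $G$ inside $H\cup K$. Restriction to $E\setminus H$ therefore maps the circulations supported on $H\cup K$ onto the multiples of $\chi(K)$. Its kernel has dimension $g(H)=2$. Hence $g(H\cup K)=3$, and $Q(H\cup K)$ is a polygon by \eqref{dim}.

The edge $Q(H)$ of this polygon has ends of different colors. Going around the polygon, we find a second such edge, say $Q(H_K)$ with $H_K\in\cH\setminus\{H\}$. As $H$ contains only two cycles, $H_K\not\subseteq H$. So $H_K\setminus H$ is the support of a non-zero circulation of $G/H$. It is contained in $K$ and must equal $K$. The map $K\mapsto H_K$ is therefore injective.
\qed

\begin{claim}\label{cl3}
For every $H\in\cH$, at most $4t^k$ cycles $C$ satisfy $e(C,H)\le k$.
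\end{claim}
\proof
The vector $\chi(C\setminus H)$ is a circulation of $G/H$, so $C\setminus H$ is an arc-disjoint union of cycles of $G/H$. If $C$ avoids $V(H)$, this union consists of one cycle. Otherwise each of its cycles passes through a shrunken node, and hence contains an arc counted by $e(C,H)$.

In either case there are at most $k'=\max\{k,1\}$ cycles in the union. By Claim~\ref{cl2}, there are at most $t^{k'}$ possibilities for $C\setminus H$. Since $k=0$ only when $t=1$, we have $t^{k'}=t^k$.

Write $H=Z\cup Z'$ and fix arcs $a\in Z\setminus Z'$ and $a'\in Z'\setminus Z$. If two cycles agree outside $H$, their characteristic vectors differ by $\lambda\chi(Z)+\lambda'\chi(Z')$ for some $\lambda,\lambda'$. If they also agree on $a$ and $a'$, then $\lambda=\lambda'=0$. So each possibility for $C\setminus H$ comes from at most $4$ cycles.
\qed

By Claim~\ref{cl1}, either all red cycles or all blue cycles are near. By Claim~\ref{cl3}, there are at most $t\cdot4t^k$ near cycles. This proves the first assertion. The second follows by coloring the cycles according to sign.
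\qed

In the next section we show that the exponent in Theorem~\ref{t1} has the right order, even when the colors are the signs given by small integer weights.

\section{The exponent must grow logarithmically}\label{s4}

\begin{theorem}\label{t2}
For every $s\ge2$ there is a strongly connected digraph $G$ with $4s^2$ nodes and $16s^2$ arcs, and a weight function $w:E\to\{0,\pm1,\pm2\}$, such that
$$\cC^0(G,w)=\emptyset,\qquad |\cC^-(G,w)|=|\cC^+(G,w)|\ge2^{2s^2},\qquad |\cD(P(G,w))|\le 2^{172s}.$$
\end{theorem}
\proof
We build a weighted digraph $G_s$ that has cycles of length $\Omega(s^2)$ of both signs, while every cycle belonging to a $2$-cycle has length $O(s)$. The digraph $G$ is obtained at the end by doubling all arcs.

The nodes of $G_s$ are the triples $(i,p,q)$ with $i\in\ZZ_4$ and $p,q\in\{1,\dots,s\}$; the indices $0$ and $4$ are the same. The nodes with first coordinate $i$ form \emph{grid $i$}. It contains all arcs $(i,p,q)\to(i,p+1,q)$ and $(i,p,q)\to(i,p,q+1)$, each of weight $0$.

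The grids are joined by \emph{links} of eight types, with $s$ links of each type:
$$
\begin{array}{c|l|r}
\mbox{type}&\mbox{arcs}&\mbox{weight}\\ \hline
\alpha_i,\ i=1,2&(i-1,s,q)\to(i,1,q)&-1\\
\alpha_i,\ i=3,4&(i-1,s,q)\to(i,1,s+1-q)&-2\\
\beta_i,\ i=1,2&(i,p,s)\to(i-1,s+1-p,1)&2\\
\beta_i,\ i=3,4&(i,p,s)\to(i-1,p,1)&1
\end{array}
$$
Thus the $\alpha$-links lead around the four grids in one direction and the $\beta$-links in the other. Between two consecutive grids, exactly one of the two bundles is twisted. The digraph is connected and all its in- and out-degrees equal $2$, so it is strongly connected.

The map $\varphi(i,p,q)=(-i,q,p)$ is an automorphism of $G_s$. It exchanges the types $\alpha_i$ and $\beta_{5-i}$, and hence negates all weights.

\medskip

Define the \emph{key} of the node $(i,p,q)$ to be $p-q$. A \emph{passage} is a path inside one grid, possibly a single node, from the head of a link to the tail of a link. The grids are acyclic, so every cycle alternates between links and passages.

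\begin{claim}\label{cl4}
Of two node-disjoint passages in grid $i$, one has a strictly smaller key than the other both at its start and at its end. In this order, a passage entered by an $\alpha_i$-link precedes one entered by a $\beta_{i+1}$-link, and a passage left by a $\beta_i$-link precedes one left by an $\alpha_{i+1}$-link.
\end{claim}
\proof
Draw the grid as a square in the $(p,q)$-plane. The corners $(1,s)$ and $(s,1)$ split its boundary into two curves. One contains the heads of the links and the other their tails, and the key increases strictly along both. If the order of the starts differed from the order of the ends, the two passages would meet, by planarity.

For the second assertion, note that the heads of $\alpha_i$-links and the tails of $\beta_i$-links have non-positive keys. The heads of $\beta_{i+1}$-links and the tails of $\alpha_{i+1}$-links have non-negative keys.
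\qed

Let a cycle $Z$ have $a_i$ links of type $\alpha_i$ and $b_i$ links of type $\beta_i$. Conservation at grid $i$ gives $a_i+b_{i+1}=b_i+a_{i+1}$. So the number $r(Z)=a_i-b_i$ does not depend on $i$, and
\begin{equation}\label{wt}
w(Z)=-6\,r(Z)+b_1+b_2-b_3-b_4 .
\end{equation}

\begin{claim}\label{cl5}
If $r(Z)=0$, then the cyclic sequence of link types of $Z$ is $\alpha_i\beta_i$ or $\alpha_i\beta_i\alpha_i\beta_i$ for some $i$. If $r(Z)\ge1$, then $b_3=b_4=0$ and $b_1+b_2\le2$.
\end{claim}
\proof
Let $r=r(Z)\ge0$. Among the links of $Z$ of a given type, define the \emph{tail rank} and the \emph{head rank} by increasing key of the tail and of the head, respectively. The two ranks agree for the types $\alpha_1,\alpha_2,\beta_3,\beta_4$. They are reverses of each other for the other four types.

By Claim~\ref{cl4}, the $j$th entry of $Z$ into grid $i$, in order of key, is joined to the $j$th exit. The entries are $r+b_i$ links of type $\alpha_i$ followed by $b_{i+1}$ of type $\beta_{i+1}$. The exits are $b_i$ links of type $\beta_i$ followed by $r+b_{i+1}$ of type $\alpha_{i+1}$. Hence, along $Z$:
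\begin{itemize}
\item the $\alpha_i$-link of head rank $j\le b_i$ is followed by the $\beta_i$-link of tail rank $j$;
\item the $\alpha_i$-link of head rank $j>b_i$ is followed by the $\alpha_{i+1}$-link of tail rank $j-b_i$;
\item the $\beta_i$-link of head rank $j$ is followed by the $\alpha_i$-link of tail rank $r+j$.
\end{itemize}

Write $[i,j]$ for the $\alpha_i$-link of tail rank $j$, where $1\le j\le r+b_i$. Combining the three rules, we obtain the next $\alpha$-link after $[i,j]$. A double arrow means that one $\beta_i$-link is traversed on the way, and a single arrow that no $\beta$-link is:
$$
\begin{array}{lll}
i=1,2:&[i,j]\Rightarrow[i,\,r+b_i+1-j]&\mbox{if }j\le b_i,\\
&[i,j]\to[i+1,\,j-b_i]&\mbox{if }j>b_i;\\[2mm]
i=3,4:&[i,j]\Rightarrow[i,\,2r+b_i+1-j]&\mbox{if }j>r,\\
&[i,j]\to[i+1,\,r+1-j]&\mbox{if }j\le r.
\end{array}
$$
Since $Z$ is one cycle, this successor map has a single orbit.

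If $r=0$, the map is the involution $[i,j]\Rightarrow[i,b_i+1-j]$, and the first assertion follows.

Now let $r\ge1$. For $i=3,4$, the links $[i,j]$ with $j>r$ form an invariant set that omits $[i,1]$. This set must be empty, so $b_3=b_4=0$. In particular, $[3,j]\to[4,r+1-j]\to[1,j]$ for all $j\le r$.

Put $b=b_1+b_2$ and assume $b\ge1$. Assign levels to the links of types $\alpha_1$ and $\alpha_2$ by
$$\ell([1,j])=j,\qquad \ell([2,j])=j+b_1 .$$
The step $[1,j]\to[2,j-b_1]$ preserves the level. The three steps from $[2,j]$ to $[1,j-b_2]$ lower it by $b$. With $c=r+b_1+1$, a double arrow replaces $\ell$ by $c-\ell$ if $i=1$, and by $c-\ell+b$ if $i=2$.

Modulo $b$, then, the level is changed only by the involution $\ell\mapsto c-\ell$. It follows that at most two residues occur along $Z$. But the links at which a double arrow starts have levels $1,2,\dots,b$. Hence $b\le2$.
\qed

By \eqref{wt} and Claim~\ref{cl5}, every cycle with $r\ge1$ is negative and has at most two $\beta$-links. The automorphism $\varphi$ negates $r$, so every cycle with $r\le-1$ is positive and has at most two $\alpha$-links. A cycle with $r=0$ is positive if its index $i$ in Claim~\ref{cl5} is $1$ or $2$, and negative otherwise. In summary:
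\begin{equation}\label{signs}
\begin{array}{l}
\mbox{no cycle has weight zero;}\\
\mbox{every negative cycle has at most two $\beta$-links;}\\
\mbox{every positive cycle has at most two $\alpha$-links.}
\end{array}
\end{equation}

\begin{claim}\label{cl6}
A path $R$ with at least six $\alpha$-links and no $\beta$-link shares a node with every positive cycle.
\end{claim}
\proof
For every $i$, the path $R$ contains three consecutive links of types $\alpha_{i-1},\alpha_i,\alpha_{i+1}$. Suppose that $R$ is node-disjoint from a positive cycle $Z'$.

If $r(Z')\le-1$, then $Z'$ has more $\beta$-links than $\alpha$-links. So it has two consecutive $\beta$-links, that is, a passage in some grid $i$ from a $\beta_{i+1}$-link to a $\beta_i$-link. In the same grid, $R$ has a passage from an $\alpha_i$-link to an $\alpha_{i+1}$-link. By Claim~\ref{cl4}, each of these passages precedes the other, a contradiction.

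If $r(Z')=0$, then for some $i\in\{1,2\}$ the cycle $Z'$ has an $\alpha_i$-link $a'$ whose preceding and following links are of type $\beta_i$. Let $a$ be an $\alpha_i$-link of $R$ lying between links of types $\alpha_{i-1}$ and $\alpha_{i+1}$. By Claim~\ref{cl4} in grid $i-1$, the tail of $a$ has a smaller key than the tail of $a'$. By Claim~\ref{cl4} in grid $i$, the head of $a$ has a larger key than the head of $a'$. This is impossible, since links of types $\alpha_1$ and $\alpha_2$ preserve the order of keys.
\qed

\begin{claim}\label{cl7}
If $(Z,Z')$ is a $2$-cycle of $G_s$, then each of $Z$ and $Z'$ has at most $21(2s-1)$ arcs.
\end{claim}
\proof
By Lemma~\ref{l1}, the common part of $Z$ and $Z'$ is empty or a path. It lies on the positive cycle $Z'$, so it has at most two $\alpha$-links by \eqref{signs}.

Delete from $Z$ the nodes of this common part, and also all $\beta$-links. If this deletes nothing, delete one arbitrary arc instead. At most two $\beta$-links are lost, by \eqref{signs}. At most four $\alpha$-links are lost: two in the common part and two incident with its ends.

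What remains consists of at most three paths, which avoid $Z'$ and have no $\beta$-links. By Claim~\ref{cl6}, each has at most five links. So $Z$ has at most $2+4+15=21$ links, and each of its passages has at most $2s-2$ arcs. This proves the bound for $Z$. For $Z'$, apply the same argument to the $2$-cycle $(\varphi(Z'),\varphi(Z))$.
\qed

\begin{claim}\label{cl8}
The digraph $G_s$ has a negative cycle with at least $2s^2$ arcs.
\end{claim}
\proof
The $\alpha$-links, together with the grid arcs that increase $p$, form $s$ node-disjoint cycles $R_1,\dots,R_s$. Each has $4s$ nodes, and $R_q$ contains the nodes $(0,p,q)$ for all $p$.

Start at $(0,s,1)$. For $q=1,\dots,s-1$, follow $R_q$ from $(0,s+1-q,q)$ all the way round to $(0,s-q,q)$, and then take the grid arc to $(0,s-q,q+1)$. This brings us to $(0,1,s)$. Follow $R_s$ to $(1,1,s)$, and return to $(0,s,1)$ by a $\beta_1$-link.

The resulting cycle has $r=s-1\ge1$, so it is negative. It visits every node of $R_1,\dots,R_{s-1}$, so its length is at least $4s(s-1)\ge2s^2$.
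\qed

Let $G$ be obtained from $G_s$ by replacing every arc by two parallel arcs of the same weight. Each cycle of $G$ projects to a cycle of $G_s$ of equal weight and length, and a cycle of length $L$ in $G_s$ has $2^L$ preimages. By \eqref{signs}, $G$ has no zero cycle. By Claim~\ref{cl8} and the symmetry $\varphi$, we have $|\cC^-(G,w)|=|\cC^+(G,w)|\ge2^{2s^2}$.

Projection does not increase out-degrees, so by Lemma~\ref{l1}(ii) a $2$-cycle of $G$ projects to a $2$-cycle of $G_s$. By Claim~\ref{cl7}, both of its members have length at most $42s-21$. Since $G$ has $4s^2$ nodes, all of out-degree $4$, it has at most $4s^2\cdot4^{42s-21}\le4^{43s}$ cycles that short. Hence it has at most $4^{86s}=2^{172s}$ two-cycles.
\qed

Subdividing every arc once turns these examples into simple digraphs with weights in $\{0,\pm1\}$. We have not tried to optimize the constant $172$.

\begin{corollary}\label{c1}
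As $t\to\infty$, we have $f(t)=t^{\Theta(\log t)}$.
\end{corollary}
\proof
The bound of Theorem~\ref{t1} increases with $t$, so $f(t)\le4t^{k(t)+1}$. For the lower bound, apply Theorem~\ref{t2} with $s=\lfloor(\log t)/172\rfloor$.
\qed

In polyhedral terms, Theorem~\ref{t1} says that a cut in the graph of $Q(G)$ with at least $N$ vertices on each side has at least $2^{(\sqrt2-o(1))\sqrt{\log N}}$ edges. For the digraphs of Theorem~\ref{t2}, the polytope $Q(G)$ has dimension $d=12s^2$, at most $4d/3$ facets, and $2^{\Omega(d)}$ vertices. A hyperplane bisects these vertices while meeting only $2^{O(\sqrt d)}$ edges.

Now form the bipartite graph with two nodes $v',v''$ and an edge $v'v''$ for each $v\in V$, and an edge $u'v''$ for each arc $(u,v)$. At the matching $\{v'v'':v\in V\}$, the cone of feasible directions of its perfect matching polytope is isomorphic to the cone of non-negative circulations of $G$. Thus bipartite perfect matching polytopes, whose edge expansion is at least $1$ \cite{M92,K04}, have $d$-dimensional vertex figures of edge expansion $2^{-\Omega(d)}$.

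\medskip

The negative cycles in Theorem~\ref{t2} do not all have the same weight. This cannot be avoided: for $0/1$-polyhedra, the case studied in \cite{BEGT08}, the bound is linear.

\begin{proposition}\label{p1}
Suppose that $(G,w)$ has cycles of both signs and no zero cycle, and that $P(G,w)$ is a $0/1$-polyhedron. Then every negative cycle belongs to a $2$-cycle, and so $|\cV(P(G,w))|\le|\cD(P(G,w))|$.
\end{proposition}
\proof
The $0/1$ assumption means that every negative cycle has weight $-1$. Let $C$ be a negative cycle and $C'$ a positive one. If they are node-disjoint, they form a $2$-cycle. Otherwise, close the ears of $C'$ on $C$ as in the proof of Lemma~\ref{l1}. This gives cycles $C_1,\dots,C_\delta$, all adjacent to $C$.

The circulation $\sum_j\chi(C_j)-\chi(C')$ is supported on $C$, so it equals $\kappa\chi(C)$ for some $\kappa$. The arc of $C$ leaving the first node of the first ear lies in neither $C'$ nor $C_1$. Hence $\kappa\le\delta-1$, and
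$$\sum_{j=1}^{\delta}w(C_j)=w(C')-\kappa>-\delta .$$
So some $C_j$ has weight greater than $-1$. This cycle is not negative, and is therefore positive.
\qed

Zero cycles must be excluded in both Theorem~\ref{t1} (second assertion) and Proposition~\ref{p1}.

\begin{proposition}\label{p2}
Suppose that $(G,w)$ has cycles of both signs, with zero cycles allowed, and let $t=|\cD(P(G,w))|$. Then
$$\min\{|\cC^-(G,w)|,|\cC^+(G,w)|\}\le2^t.$$
For every $t=4n$ with $n\ge3$, there is an instance in which $P(G,w)$ and $P(G,-w)$ are $0/1$-polyhedra with $2^{t/4}$ vertices each.
\end{proposition}
\proof
Delete the arcs that lie on no cycle, and let $g=g(E)$. Cycles are elements of the binary cycle space, so there are at most $2^g$ of them. The hyperplane of zero weight meets the relative interior of the $g$-dimensional cone of non-negative circulations. The intersection is a pointed cone of dimension $g-1$, so $t\ge g-1$. The minority sign therefore has at most $2^{g-1}\le2^t$ cycles.

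For the example, take the node set $\ZZ_n$, with two parallel arcs $i\to i+1$ and two parallel arcs $i+1\to i$ for every $i$. Give weight $-1$ to the arcs $0\to1$, weight $1$ to the arcs $1\to0$, and weight $0$ to all others. There are $2^n$ cycles of weight $-1$, $2^n$ cycles of weight $1$, and $4n$ zero cycles of length $2$. By Lemma~\ref{l1} there is no $2$-cycle, so $t=4n$.
\qed

We leave open the best constant in the exponent of $f(t)$, which is at most $\frac12$ by Theorem~\ref{t1}. We also do not know whether a polynomial bound holds for planar digraphs without zero cycles; the proof of Theorem~\ref{t2} depends on the twisted bundles.

\end{document}
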